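# Identifying the Outcomes of Structural Attack Relations in Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual attack relations of classical logic-based argumentation are schematic. An attack survives when formulae are substituted for atoms, provided that the target remains an argument and the premises of the attacker remain consistent, although the attacker may have to be rebuilt from those premises. We call such relations *structural* and ask which ways of handling inconsistency they can express. We prove that a structural, conflict-dependent relation whose stable, semi-stable or preferred extensions always exist and have consistent bases must return exactly the maximal consistent subsets of the knowledge base. Under stable and semi-stable semantics, the closure postulate can replace the consistency of bases. We then label formulae by their sources, and allow attacks to depend on the labels. Under the same assumptions and stable semantics, we obtain a theorem in the style of Arrow's: there is a linear order of the sources all of whose preferred subtheories are returned, and every returned set is Pareto-optimal for a priority determined by the relation itself. Among these relations, those that settle every direct contradiction between two distinct sources compute exactly Brewka's preferred subtheories.

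## 1. Introduction

To reason from an inconsistent knowledge base with Dung's (1995) theory, one builds all the arguments that the base supports, chooses an attack relation and computes extensions. The choice of the attack relation seems to leave much freedom. Experience with classical logic suggests otherwise. Cayrol (1995) proved that, with *direct undercut*, the stable extensions correspond to the maximal consistent subsets of the base. Gorogiannis and Hunter (2011) showed that several other common relations produce inconsistent extensions. Vesic (2013) introduced the class of all attack relations that correspond to the *maxi-consistent operator*, the function returning all maximal consistent subsets. He informally conjectured that it is one of the largest classes of instantiations with a consistent result, and set the goal of identifying the others.

Other consistent instantiations exist (Vesic & van der Torre, 2012). However, the ten relations examined by Vesic (2013) share a feature that his analysis does not use: each is defined by a logical schema, and is therefore preserved by substitution. Consequence relations with this property are called *structural* (Łoś & Suszko, 1958), and we borrow the word.

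This paper asks the following questions. Could a new structural attack relation give a consistent result other than the maxi-consistent one? Could it keep only some maximal consistent subsets, or accept some consequences of a set of premises while rejecting the premises? If we know which source supplied each formula, could it let the sources vote?

We consider *conflict-dependent* relations, those that create no attacks within a consistent knowledge base, and we assume that every knowledge base has at least one extension. We obtain two theorems.

- If the extensions of such a structural relation have consistent bases, under stable, semi-stable or preferred semantics, then the relation corresponds to the maxi-consistent operator under that semantics (Theorem 1). Among these relations, Vesic's class is thus the only consistent class. Under stable and semi-stable semantics, it suffices that the conclusions of each extension be logically closed.
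- If formulae carry sources and stable extensions have consistent bases, then such a structural relation conceals a linear hierarchy of the sources (Theorem 2). Its output contains the preferred subtheories (Brewka, 1989) of that hierarchy, and consists of Pareto-optimal sets (Staworko, Chomicki, & Marcinkowski, 2012). This yields a characterisation of preferred subtheories whose hypotheses mention no order.

Earlier general results obtain the maxi-consistent operator by requiring that certain attacks be present. We prescribe no attack, and we do not restrict which parts of an argument may be attacked.

Section 2 recalls the notions we need. Section 3 defines structural relations. Section 4 proves the first theorem and Section 5 the second. Section 6 uses particular relations to show the scope of the hypotheses. Section 7 discusses related work and the cases left open.

## 2. Basics of Logic-Based Argumentation

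Let $\mathcal L$ be the classical propositional language over a countably infinite set of atoms, with constants $\top$ and $\bot$. A *knowledge base* is a finite set $\Sigma\subseteq\mathcal L$. We write $\mathrm{MC}(\Sigma)$ for the set of its maximal consistent subsets.

**Definition 1** (Argument). *An argument is a pair $a=(\Phi,\alpha)$ such that $\Phi$ is finite and consistent, $\Phi\vdash\alpha$, and no proper subset of $\Phi$ entails $\alpha$. We put $\mathrm{Supp}(a)=\Phi$ and $\mathrm{Conc}(a)=\alpha$.*

The set of arguments whose support is contained in $S$ is $\mathrm{Arg}(S)$. For a set $\mathcal E$ of arguments, $\mathrm{Base}(\mathcal E)$ is the union of their supports and $\mathrm{Conc}(\mathcal E)$ is the set of their conclusions. We use three elementary facts without further mention.

- A finite set $\Phi$ is the support of an argument if and only if it is consistent and none of its members follows from the others. We then call $\Phi$ a *support*. If the atom $z$ does not occur in a support $\Phi$, then $(\Phi,\bigwedge\Phi\vee z)$ and $(\Phi,\bigwedge\Phi\vee\neg z)$ are arguments.
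- If $S$ is consistent, then $\mathrm{Conc}(\mathrm{Arg}(S))$ is the set of all consequences of $S$.
- $\mathrm{Arg}$ is injective on $\mathrm{MC}(\Sigma)$.

As in the work of Vesic (2013), an *attack relation* is one binary relation $\mathcal R$ on $\mathrm{Arg}(\mathcal L)$, used for all knowledge bases. The argumentation system $\mathcal F_\Sigma$ consists of $\mathrm{Arg}(\Sigma)$ and the restriction of $\mathcal R$ to it. A set attacks an argument if one of its members does.

**Definition 2** (Semantics). *A set $\mathcal E\subseteq\mathrm{Arg}(\Sigma)$ is conflict-free if it attacks none of its members. It defends an argument if it attacks all the attackers of that argument in $\mathcal F_\Sigma$. A conflict-free set is*

- *admissible if it defends its members;*
- *complete if its members are exactly the arguments it defends;*
- *preferred if it is a maximal admissible set;*
- *stable if it attacks every argument outside it;*
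- *semi-stable if it is complete and its union with the set of arguments it attacks is maximal among complete sets;*
- *grounded if it is the least complete set;*
- *ideal if it is the largest admissible set contained in every preferred set.*

We write $\mathrm{Ext}_x(\mathcal F_\Sigma)$ for the set of extensions, where $x=s,ss,p$ stands for stable, semi-stable and preferred semantics. The following facts are standard (Dung, 1995; Dung, Mancarella, & Toni, 2007). Preferred extensions exist, and stable extensions are preferred. Preferred, semi-stable, grounded and ideal extensions are complete, so they contain all unattacked arguments. It also follows from the definition that, when a stable extension exists, the semi-stable extensions are the stable ones.

The next two definitions are due to Vesic (2013) and to Amgoud and Besnard (2009), respectively.

**Definition 3** ($\mathrm{MC}\leftrightarrow\mathrm{Ext}$). *$\mathcal R$ satisfies $(\mathrm{MC}\leftrightarrow\mathrm{Ext}_x)$ if $\mathrm{Ext}_x(\mathcal F_\Sigma)=\{\mathrm{Arg}(S)\mid S\in\mathrm{MC}(\Sigma)\}$ for every $\Sigma$.*

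**Definition 4** (Conflict-dependent). *$\mathcal R$ is conflict-dependent if $a\mathcal Rb$ implies that $\mathrm{Supp}(a)\cup\mathrm{Supp}(b)$ is inconsistent.*

Conflict-dependence is necessary for $(\mathrm{MC}\leftrightarrow\mathrm{Ext}_x)$ (Vesic, 2013, Proposition 2). It has the following familiar consequence (compare Amgoud & Besnard, 2013).

**Proposition 1.** *Let $\mathcal R$ be conflict-dependent. A stable extension $\mathcal E$ of $\mathcal F_\Sigma$ with a consistent base equals $\mathrm{Arg}(S)$ for some $S\in\mathrm{MC}(\Sigma)$.*

*Proof.* Extend $\mathrm{Base}(\mathcal E)$ to $S\in\mathrm{MC}(\Sigma)$. Then $\mathcal E\subseteq\mathrm{Arg}(S)$. By conflict-dependence, $\mathcal E$ attacks no member of $\mathrm{Arg}(S)$, so stability gives equality. □

## 3. Defining Structural Attack Relations

A *substitution* $\sigma$ assigns a formula to each atom, and is extended to formulae and sets of formulae in the usual way. We write $\Phi\approx\Psi$ if every member of either set is logically equivalent to a member of the other.

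**Definition 5** (Instance). *An argument $a'$ is a $\sigma$-instance of an argument $a$ if $\mathrm{Supp}(a')\approx\sigma(\mathrm{Supp}(a))$ and $\mathrm{Conc}(a')\equiv\sigma(\mathrm{Conc}(a))$.*

Since supports must be minimal, an argument may have no $\sigma$-instance even if its premises remain consistent.

**Example 1.** The argument $a=(\{q,q\to\neg p\},\neg p)$ directly undercuts $b=(\{p\},p)$. Let $\sigma$ replace $q$ by $\top$. Then $a$ has no $\sigma$-instance, because the premise $\top$ is superfluous. The objection to $b$ is still available, and is now expressed by $(\{\top\to\neg p\},\neg p)$.

For this reason our definition has two clauses. The first is closure under substitution, up to logical equivalence. The second says that an objection does not disappear when some of its premises become superfluous.

**Definition 6** (Structural). *$\mathcal R$ is structural if the following hold whenever $a\mathcal Rb$ and $b'$ is a $\sigma$-instance of $b$.*

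- *(S1) Every $\sigma$-instance of $a$ attacks $b'$.*
- *(S2) If $\sigma(\mathrm{Supp}(a))$ is consistent, then $\mathrm{Arg}(\sigma(\mathrm{Supp}(a)))$ attacks $b'$.*

Let us check the definition against the ten relations collected by Vesic (2013).

| Relation | $a$ attacks $b$ if and only if |
|---|---|
| defeat | $\mathrm{Conc}(a)\vdash\neg\bigwedge\mathrm{Supp}(b)$ |
| direct defeat | $\mathrm{Conc}(a)\vdash\neg\varphi$ for some $\varphi\in\mathrm{Supp}(b)$ |
| undercut | $\mathrm{Conc}(a)\equiv\neg\bigwedge\Phi$ for some $\Phi\subseteq\mathrm{Supp}(b)$ |
| direct undercut | $\mathrm{Conc}(a)\equiv\neg\varphi$ for some $\varphi\in\mathrm{Supp}(b)$ |
| canonical undercut | $\mathrm{Conc}(a)\equiv\neg\bigwedge\mathrm{Supp}(b)$ |
| rebut | $\mathrm{Conc}(a)\equiv\neg\mathrm{Conc}(b)$ |
| defeating rebut, $\mathcal R_{dr}$ | $\mathrm{Conc}(a)\vdash\neg\mathrm{Conc}(b)$ |
| rebut + direct undercut | $a$ rebuts or directly undercuts $b$ |
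| conflicting attack | $\mathrm{Supp}(a)\cup\mathrm{Supp}(b)\vdash\bot$ |
| big argument attack, $\mathcal R_{ba}$ | $\mathrm{Supp}(a)\vdash\neg\varphi$ for some $\varphi\in\mathrm{Supp}(b)$ |

**Proposition 2.** *These ten relations are structural, and so is every union of structural relations.*

*Proof.* Substitutions preserve entailment and equivalence, which gives (S1). For (S2), suppose that $\Psi=\sigma(\mathrm{Supp}(a))$ is consistent. The first eight relations use only the conclusion of the attacker, and we take an argument in $\mathrm{Arg}(\Psi)$ with conclusion $\sigma(\mathrm{Conc}(a))$. For the last two, we take one with conclusion $\bigwedge\Psi$; its support has the same consequences as $\Psi$. The claim about unions is immediate. □

We will use (S2) in the following form.

**Proposition 3.** *Let $\mathcal R$ be structural, let $a\mathcal Rb$, and let $b'$ be a $\sigma$-instance of $b$. Let $S$ be a consistent set such that each member of $\sigma(\mathrm{Supp}(a))$ is a tautology or is equivalent to a member of $S$. Then $\mathrm{Arg}(S)$ attacks $b'$.*

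*Proof.* The set $\sigma(\mathrm{Supp}(a))$ is consistent, so some $c\in\mathrm{Arg}(\sigma(\mathrm{Supp}(a)))$ attacks $b'$. The support of $c$ contains no tautology and no two equivalent formulae. Replacing each of its members by an equivalent member of $S$ gives an argument $c'\in\mathrm{Arg}(S)$. By (S1) for the identity substitution, $c'\mathcal Rb'$. □

## 4. Structural Relations and (MC↔Ext)

An instantiation can depart from the maxi-consistent operator by losing a maximal consistent subset, or by having an extension of another kind. We study the two possibilities in turn.

### 4.1 No Maximal Consistent Subset Is Lost

Our first result needs only a very weak form of consistency. The idea is to obtain any given conflict by substitution from a fully symmetric one. In the symmetric conflict some side must be attacked, and it does not matter which.

**Proposition 4.** *Let $\mathcal R$ be structural and conflict-dependent. Suppose that, for every $\Sigma$, the conclusions of the unattacked arguments of $\mathcal F_\Sigma$ form a consistent set. Then, for every $\Sigma$ and every $S\in\mathrm{MC}(\Sigma)$, the set $\mathrm{Arg}(S)$ is a stable extension of $\mathcal F_\Sigma$.*

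*Proof.* By conflict-dependence, $\mathrm{Arg}(S)$ is conflict-free. Let $b=(\Phi,\gamma)\in\mathrm{Arg}(\Sigma)\setminus\mathrm{Arg}(S)$, and write
$$\Phi\setminus S=\{\nu_1,\dots,\nu_m\},\qquad \Phi\cap S=\{\pi_1,\dots,\pi_l\},\qquad k=|S|.$$
We have $m\ge1$, and $S\vdash\neg\nu_j$ for every $j$ by maximality. Since $\nu_1$ is consistent, $k\geq1$.

*A symmetric knowledge base.* Take distinct atoms $x_{ij}$ (for $0\le i\le k$ and $1\le j\le m$), $y_1,\dots,y_l$ and $z$. Put
$$\theta=\bigwedge_{i=0}^{k}\bigvee_{j=1}^{m}x_{ij},\qquad \varphi_{ij}=x_{ij}\wedge\neg\theta .$$
Let $\Sigma^*$ consist of all the $\varphi_{ij}$ and of $y_1,\dots,y_l$. We call $\{\varphi_{i1},\dots,\varphi_{im}\}$ *row $i$*.

A subset of $\Sigma^*$ that meets every row entails both $\theta$ and $\neg\theta$. Suppose instead that $\Gamma\subseteq\Sigma^*$ misses a row. Make $x_{ij}$ true exactly when $\varphi_{ij}\in\Gamma$, and $y_t$ true exactly when $y_t\in\Gamma$. This valuation satisfies the members of $\Gamma$ and no other member of $\Sigma^*$. The same applies to each subset of $\Gamma$, so $\Gamma$ is a support.

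*An attack in $\mathcal F_{\Sigma^*}$.* Let $B_i$ be the union of row $i$ and $\{y_1,\dots,y_l\}$. As $k\ge1$, it is a support. Consider the arguments
$$b_i^+=(B_i,\textstyle\bigwedge B_i\vee z),\qquad b_i^-=(B_i,\textstyle\bigwedge B_i\vee\neg z)\qquad(0\le i\le k).$$
Together, their conclusions entail every member of $\Sigma^*$, so they are inconsistent. Hence one of these arguments, say $b^*\in\{b_i^+,b_i^-\}$, is attacked by some $a\in\mathrm{Arg}(\Sigma^*)$. By conflict-dependence, $\mathrm{Supp}(a)\cup B_i$ meets every row. Thus $\mathrm{Supp}(a)$ meets every row other than row $i$. Being consistent, it misses row $i$.

*Back to $\Sigma$.* Enumerate $S$ as $\{s_h\mid 0\le h\le k,\ h\ne i\}$, and define
$$\sigma(x_{ij})=\nu_j,\qquad \sigma(x_{hj})=s_h\ \ (h\neq i),\qquad \sigma(y_t)=\pi_t .$$
Put $\sigma(z)=\gamma$ if $b^*=b_i^+$, and $\sigma(z)=\neg\gamma$ otherwise. Then
$$\sigma(\theta)\equiv(\nu_1\vee\dots\vee\nu_m)\wedge\textstyle\bigwedge S\equiv\bot .$$
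Consequently $\sigma(\varphi_{ij})\equiv\nu_j$, and $\sigma(\varphi_{hj})\equiv s_h$ for $h\ne i$. It follows that $\sigma(B_i)\approx\Phi$ and $\sigma(\mathrm{Conc}(b^*))\equiv\bigwedge\Phi\vee\gamma\equiv\gamma$. So $b$ is a $\sigma$-instance of $b^*$.

Since $\mathrm{Supp}(a)$ misses row $i$, each member of $\sigma(\mathrm{Supp}(a))$ is equivalent to a member of $S$. By Proposition 3, $\mathrm{Arg}(S)$ attacks $b$. □

This already determines the outcome under grounded and ideal semantics. Let $\mathrm{Free}(\Sigma)=\bigcap\mathrm{MC}(\Sigma)$.

**Corollary 1.** *Let $\mathcal R$ be structural and conflict-dependent. If the grounded extension has a consistent set of conclusions for every $\Sigma$, then the grounded and ideal extensions are both $\mathrm{Arg}(\mathrm{Free}(\Sigma))$ for every $\Sigma$.*

*Proof.* Both extensions are contained in every stable extension, hence in $\mathrm{Arg}(\mathrm{Free}(\Sigma))$ by Proposition 4. Conversely, every support in $\Sigma$ is consistent with $\mathrm{Free}(\Sigma)$, so the members of $\mathrm{Arg}(\mathrm{Free}(\Sigma))$ are unattacked. □

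### 4.2 From Conclusions to Bases

The postulates of consistency and closure (Caminada & Amgoud, 2007) concern conclusions. A set of arguments can satisfy them while its base is inconsistent, for instance by drawing only weak consequences from incompatible premises. We now show that (S1) ties the conclusions of a stable extension to its base.

**Proposition 5.** *Let $\mathcal R$ satisfy (S1), and let $\mathcal E$ be a stable extension of $\mathcal F_\Sigma$. If a formula $\chi$ entails every member of $\mathrm{Conc}(\mathcal E)$, then it entails every member of $\mathrm{Base}(\mathcal E)$.*

*Proof.* Let $b=(\Phi,\gamma)\in\mathcal E$, and suppose that $\eta=\chi\wedge\neg\bigwedge\Phi$ is consistent. Choose an atom $z$ not occurring in $\Sigma$, $\chi$ or $\gamma$, and put
$$\gamma'=\gamma\wedge(\eta\to z).$$
We have $\Phi\vdash\gamma'$ because $\Phi\vdash\neg\eta$. No proper subset of $\Phi$ entails $\gamma'$, because $\gamma'\vdash\gamma$. Thus $b'=(\Phi,\gamma')$ is an argument.

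A model of $\eta\wedge\neg z$ satisfies $\chi$ and falsifies $\gamma'$. Hence $b'\notin\mathcal E$, and some $a=(\Psi,\delta)\in\mathcal E$ attacks $b'$.

Let $\sigma$ replace $z$ by $z\vee\chi$ and fix the other atoms. It fixes $\Phi$ and $\Psi$. Since $\eta\vdash\chi$, we have $\sigma(\gamma')\equiv\gamma$, so $b$ is a $\sigma$-instance of $b'$.

We claim that $\sigma(\delta)\equiv\delta$. At a valuation that falsifies $\chi$, the formulae $z$ and $\sigma(z)$ have the same value, and so do $\delta$ and $\sigma(\delta)$. At a valuation that satisfies $\chi$, both $\delta$ and $\sigma(\delta)$ are true, since $\chi\vdash\delta$ and $\chi=\sigma(\chi)\vdash\sigma(\delta)$. This proves the claim.

Thus $a$ is a $\sigma$-instance of itself, and (S1) gives $a\mathcal Rb$. This contradicts the conflict-freeness of $\mathcal E$. □

To conclude that the base is consistent, it remains to find a consistent $\chi$. Call a set of formulae *closed* if it contains all its classical consequences.

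**Proposition 6.** *If $\mathcal E\subseteq\mathrm{Arg}(\Sigma)$ and $\mathrm{Conc}(\mathcal E)$ is closed, then some $S\in\mathrm{MC}(\Sigma)$ entails every member of $\mathrm{Conc}(\mathcal E)$.*

*Proof.* Otherwise, choose for each $S\in\mathrm{MC}(\Sigma)$ a formula $\delta_S\in\mathrm{Conc}(\mathcal E)$ such that $S\nvdash\delta_S$. The conjunction of these finitely many formulae is the conclusion of an argument in $\mathcal E$. Its support lies in some $S\in\mathrm{MC}(\Sigma)$, which then entails $\delta_S$, a contradiction. □

**Proposition 7.** *Let $\mathcal R$ satisfy (S1), and suppose that $\mathcal F_\Sigma$ has at most countably many stable extensions. If $\mathcal E$ is one of them and $\mathrm{Conc}(\mathcal E)$ is consistent, then some consistent formula entails every member of $\mathrm{Conc}(\mathcal E)$.*

*Proof.* For a possibly infinite set $X$ of atoms not occurring in $\Sigma$, let $\tau_X$ be the substitution negating the atoms of $X$. For $a\in\mathrm{Arg}(\Sigma)$, the pair $a^X=(\mathrm{Supp}(a),\tau_X(\mathrm{Conc}(a)))$ is an argument and a $\tau_X$-instance of $a$. Applying $\tau_X$ twice gives an equivalent formula, so being a $\tau_X$-instance is a symmetric relation.

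Let $\mathcal E^X$ be the set of $\tau_X$-instances in $\mathrm{Arg}(\Sigma)$ of members of $\mathcal E$. By (S1), an attack within $\mathcal E^X$ would give an attack within $\mathcal E$. If $b\notin\mathcal E^X$, then $b^X\notin\mathcal E$. Some $e\in\mathcal E$ therefore attacks $b^X$, and $e^X\in\mathcal E^X$ attacks $b$. Hence $\mathcal E^X$ is stable.

Give the set of valuations the product topology. The set $Z$ of models of $\mathrm{Conc}(\mathcal E)$ is topologically closed and non-empty. The set $Z^X$ of models of $\mathrm{Conc}(\mathcal E^X)$ is the image of $Z$ under the homeomorphism that flips the atoms of $X$. By hypothesis, there are at most countably many distinct sets $Z^X$.

Fix $v\in Z$. The sets $Z^X$ cover the non-empty open set of valuations that agree with $v$ on the atoms of $\Sigma$. By Baire's theorem, some $Z^X$ has non-empty interior, and hence so does $Z$. Thus $Z$ contains all models of some consistent conjunction of literals. □

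### 4.3 Consistency Implies Maxi-Consistency

We can now prove the first main result. Its assumptions of conflict-dependence and of existence of extensions are both necessary for (a).

**Theorem 1.** *Let $x\in\{s,ss,p\}$. Let $\mathcal R$ be structural and conflict-dependent, with $\mathrm{Ext}_x(\mathcal F_\Sigma)\ne\emptyset$ for every $\Sigma$. The following are equivalent.*

*(a) $\mathcal R$ satisfies $(\mathrm{MC}\leftrightarrow\mathrm{Ext}_x)$.*

*(b) For every $\Sigma$, each member of $\mathrm{Ext}_x(\mathcal F_\Sigma)$ has a consistent base.*

*If $x\in\{s,ss\}$, they are also equivalent to each of the following.*

*(c) For every $\Sigma$, each member of $\mathrm{Ext}_x(\mathcal F_\Sigma)$ has a closed set of conclusions.*

*(d) For every $\Sigma$, the set $\mathrm{Ext}_x(\mathcal F_\Sigma)$ is at most countable, and each of its members has a consistent set of conclusions.*

*Proof.* Clearly (a) implies (b), (c) and (d).

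Assume (b), (c) or (d). Then every extension has a consistent set of conclusions, by Proposition 6 in case (c). An extension exists and contains all unattacked arguments, so Proposition 4 applies. Hence $\mathrm{Arg}(S)$ is stable, and belongs to $\mathrm{Ext}_x(\mathcal F_\Sigma)$, for every $S\in\mathrm{MC}(\Sigma)$. In particular, semi-stable and stable extensions coincide.

Let $\mathcal E\in\mathrm{Ext}_x(\mathcal F_\Sigma)$. In case (b), its base is consistent by assumption. In cases (c) and (d), $\mathcal E$ is stable, and Proposition 6 or 7 gives a consistent formula entailing all its conclusions. Its base is then consistent by Proposition 5.

Thus $\mathcal E\subseteq\mathrm{Arg}(S)$ for some $S\in\mathrm{MC}(\Sigma)$. Both sets are preferred extensions, so they are equal. □

**Corollary 2.** *If a structural relation satisfies $(\mathrm{MC}\leftrightarrow\mathrm{Ext}_x)$ for some $x\in\{s,ss,p\}$, then it satisfies $(\mathrm{MC}\leftrightarrow\mathrm{Ext}_s)$ and $(\mathrm{MC}\leftrightarrow\mathrm{Ext}_{ss})$.*

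*Proof.* The relation is conflict-dependent, and Proposition 4 shows that all its $x$-extensions are stable. Conversely, stable extensions are $x$-extensions. As they exist, they are also exactly the semi-stable ones. □

## 5. Structural Relations with Several Sources

Theorem 1 shows that a structural relation of the kind considered cannot choose among maximal consistent subsets. We now give it information on which to base a choice.

Let $\Lambda$ be any non-empty set of *sources*. No order on $\Lambda$ is given. In this section, knowledge bases and supports are finite sets of *labelled formulae* $\varphi^\lambda$, with $\varphi\in\mathcal L$ and $\lambda\in\Lambda$. Conclusions have no label. Entailment and consistency ignore labels, and substitutions keep them: $\sigma(\varphi^\lambda)=\sigma(\varphi)^\lambda$. In the definition of $\approx$ and in Proposition 3, two labelled formulae count as equivalent only if they also have the same source.

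With these conventions, Definition 6 allows attacks to depend on the sources. Propositions 1 and 3 hold with the same proofs.

**Definition 7** (Sound). *$\mathcal R$ is sound if it is conflict-dependent, every $\mathcal F_\Sigma$ has a stable extension, and all stable extensions have consistent bases. Its output is*
$$\mathrm{Out}_{\mathcal R}(\Sigma)=\{S\in\mathrm{MC}(\Sigma)\mid \mathrm{Arg}(S)\in\mathrm{Ext}_s(\mathcal F_\Sigma)\}.$$

By Proposition 1, the output of a sound relation describes all its stable extensions. We compare it with the following operators.

**Definition 8** (Priority operator). *Let $\succ$ be a binary relation on $\Lambda$. For a set $S$ of labelled formulae, put $S_\lambda=\{\psi^\mu\in S\mid\lambda\not\succ\mu\}$. Define*
$$\mathrm P_\succ(\Sigma)=\{S\in\mathrm{MC}(\Sigma)\mid S_\lambda\vdash\neg\varphi\text{ for every }\varphi^\lambda\in\Sigma\setminus S\}.$$

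In words, each discarded formula must be refuted without using a source of lower priority. For acyclic $\succ$, these sets are the Pareto-optimal repairs of Staworko et al. (2012). For a strict linear order, they are Brewka's (1989) preferred subtheories: one takes a maximal consistent set of formulae from the highest source, extends it maximally with formulae from the next source, and so on.

Every sound relation determines a priority through its treatment of the simplest conflict. Fix an atom $p$.

**Definition 9** (Revealed priority). *We write $\lambda\succ_{\mathcal R}\mu$ if $\{(\neg p)^\mu\}\notin\mathrm{Out}_{\mathcal R}(\{p^\lambda,(\neg p)^\mu\})$.*

Nothing in this definition requires $\succ_{\mathcal R}$ to be acyclic. That is part of the second main result.

**Theorem 2.** *Let $\mathcal R$ be structural and sound. There is a strict linear order $>$ on $\Lambda$, containing $\succ_{\mathcal R}$, such that for every $\Sigma$,*
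$$\mathrm P_>(\Sigma)\ \subseteq\ \mathrm{Out}_{\mathcal R}(\Sigma)\ \subseteq\ \mathrm P_{\succ_{\mathcal R}}(\Sigma).$$

### 5.1 The Lower Bound

Labels destroy the symmetry used in Proposition 4. Instead, we give the relation many independent conflicts at once, and read an order off one of its stable extensions.

**Proposition 8.** *Let $\mathcal R$ be structural and sound, let $\Lambda_0\subseteq\Lambda$ be finite and non-empty, and let $n\geq1$. There is a strict linear order $>$ on $\Lambda_0$ such that $\mathrm P_>(\Sigma)\subseteq\mathrm{Out}_{\mathcal R}(\Sigma)$ whenever $|\Sigma|\le n$ and all sources of $\Sigma$ lie in $\Lambda_0$.*

*Proof.* For a non-empty $L\subseteq\Lambda_0$, we build an *$L$-block* as follows. Take a set $U$ of $(n+1)|L|$ new atoms, and assign $n+1$ of them to each source in $L$. The block consists of the formulae $u\wedge\neg\bigwedge U$ for $u\in U$, each labelled by the source of $u$.

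Let $\Sigma^*$ contain $n|L|$ $L$-blocks for every non-empty $L\subseteq\Lambda_0$, all on pairwise disjoint sets of atoms. For each source in $\Lambda_0$, add $n$ further new atoms labelled by that source, which we call *spare*. A subset of $\Sigma^*$ is consistent if and only if it contains no whole block. In that case some valuation satisfies exactly that subset of $\Sigma^*$. Hence every consistent subset is a support.

*The order.* Fix $S^*\in\mathrm{Out}_{\mathcal R}(\Sigma^*)$. It contains all spare atoms and omits exactly one formula from each block. For every $L$, the pigeonhole principle gives a source $w(L)\in L$ that labels the omitted formula in at least $n$ of the $L$-blocks. Put
$$\lambda_1=w(\Lambda_0),\qquad\lambda_{t+1}=w(\Lambda_0\setminus\{\lambda_1,\dots,\lambda_t\}),$$
until $\Lambda_0$ is exhausted, and let $\lambda_1<\lambda_2<\cdots$. Writing $L_\lambda=\{\mu\in\Lambda_0\mid\mu\ge\lambda\}$, we have $w(L_\lambda)=\lambda$ for every $\lambda\in\Lambda_0$.

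*An attack in $\mathcal F_{\Sigma^*}$.* Let $\Sigma$ be as in the statement, let $S\in\mathrm P_>(\Sigma)$, and let $b=(\Phi,\gamma)\in\mathrm{Arg}(\Sigma)\setminus\mathrm{Arg}(S)$. It suffices to show that $\mathrm{Arg}(S)$ attacks $b$. We represent the members of $\Phi$ in $\Sigma^*$.

- For each $\varphi^\lambda\in\Phi\setminus S$, choose its own $L_\lambda$-block whose omitted formula has source $\lambda$. That omitted formula represents $\varphi^\lambda$.
- For each member of $\Phi\cap S$, choose its own spare atom with the same source as its representative.

These choices are possible since $|\Phi|\le n$. The set $\Phi^*$ of representatives has at most one formula from each block, and blocks have at least two members. So $\Phi^*$ is a support, and $\Phi^*\not\subseteq S^*$. For a new atom $z$, the argument $b^*=(\Phi^*,\bigwedge\Phi^*\vee z)$ is therefore attacked by some $a\in\mathrm{Arg}(S^*)$.

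*Back to $\Sigma$.* Define $\sigma$ as follows.

- Put $\sigma(z)=\gamma$.
- Send each chosen spare atom to the formula it represents, and the other spare atoms to $\top$.
- In the block chosen for $\varphi^\lambda$, send the atom of the omitted formula to $\varphi$. For each $\psi^\mu\in S_\lambda$, send a separate remaining atom of source $\mu$ to $\psi$. This is possible because $\mu\in L_\lambda$ and at least $n$ atoms of each source remain. Send the other atoms of the block to $\top$.
- In every other block, send the atom of the omitted formula to $\bot$ and the others to $\top$.

For each block, $\sigma(\bigwedge U)\equiv\bot$. For the block chosen for $\varphi^\lambda$, this is because $S_\lambda\vdash\neg\varphi$. Hence $\sigma(u\wedge\neg\bigwedge U)\equiv\sigma(u)$ for every $u\in U$.

It follows that $b$ is a $\sigma$-instance of $b^*$. Moreover, each member of $\sigma(S^*)$ is a tautology or is equivalent to a member of $S$ with the same source. By Proposition 3, $\mathrm{Arg}(S)$ attacks $b$. □

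### 5.2 The Upper Bound

For the other inclusion, we use a substitution that reduces a knowledge base to its behaviour at two valuations.

**Proposition 9.** *If $\mathcal R$ is structural and sound, then $\mathrm{Out}_{\mathcal R}(\Sigma)\subseteq\mathrm P_{\succ_{\mathcal R}}(\Sigma)$ for every $\Sigma$.*

*Proof.* Let $S\in\mathrm{Out}_{\mathcal R}(\Sigma)$ and $\varphi^\lambda\in\Sigma\setminus S$. Suppose that $S_\lambda\nvdash\neg\varphi$, where $S_\lambda$ is taken with respect to $\succ_{\mathcal R}$. Choose a model $v_1$ of $S_\lambda$ and $\varphi$, and a model $v_0$ of $S$. By maximality of $S$, the valuation $v_0$ falsifies $\varphi$.

Let $z\ne p$ be an atom not occurring in $\Sigma$. The argument $b=(\{\varphi^\lambda\},\varphi\vee z)$ is attacked by some $a\in\mathrm{Arg}(S)$.

Let $\sigma$ fix $z$, and send each other atom $q$ to $\top$, $p$, $\neg p$ or $\bot$ according as $(v_1(q),v_0(q))$ is $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. Up to equivalence, the same rule gives the image of every formula without $z$. So $\sigma(\varphi)\equiv p$, the members of $S_\lambda$ become tautologies, and the other members of $S$ become equivalent to $\top$ or $\neg p$.

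The argument $b'=(\{p^\lambda\},p\vee z)$ is a $\sigma$-instance of $b$. By Proposition 3, it has an attacker $c$ all of whose premises have the form $(\neg p)^\mu$ with $\lambda\succ_{\mathcal R}\mu$. By minimality and conflict-dependence, $c$ has exactly one premise, say $(\neg p)^\mu$.

Every argument $(\{p^\lambda\},\gamma)$ is an instance of $b'$ under the substitution replacing $z$ by $\gamma$. By Proposition 3 again, $\mathrm{Arg}(\{(\neg p)^\mu\})$ attacks all these arguments. It is therefore stable in the system built from $\{p^\lambda,(\neg p)^\mu\}$. This contradicts $\lambda\succ_{\mathcal R}\mu$. □

*Proof of Theorem 2.* The strict linear orders on $\Lambda$ form a compact subset of $\{0,1\}^{\Lambda\times\Lambda}$. For each $\Sigma$, the orders satisfying $\mathrm P_>(\Sigma)\subseteq\mathrm{Out}_{\mathcal R}(\Sigma)$ form a closed set, since this condition involves only finitely many sources. By Proposition 8, any finitely many of these sets have a common member, because a linear order on $\Lambda_0$ extends to $\Lambda$. Hence one order $>$ works for all $\Sigma$.

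If $\mu\ge\lambda$, then $\{(\neg p)^\mu\}\in\mathrm P_>(\{p^\lambda,(\neg p)^\mu\})$, so $\lambda\not\succ_{\mathcal R}\mu$. Thus $>$ contains $\succ_{\mathcal R}$. The second inclusion is Proposition 9. □

### 5.3 Characterising Preferred Subtheories

Both bounds of Theorem 2 are themselves outputs of sound structural relations. The correspondence behind this is known (Amgoud & Vesic, 2010; Modgil & Prakken, 2013; Bienvenu & Bourgaux, 2020). We include a proof for our setting.

**Proposition 10.** *For every acyclic relation $\succ$ on $\Lambda$, there is a sound structural relation $\mathcal R$ with $\mathrm{Out}_{\mathcal R}=\mathrm P_\succ$.*

*Proof.* Let $a\mathcal Rb$ if there is $\varphi^\lambda\in\mathrm{Supp}(b)$ such that $\mathrm{Conc}(a)\equiv\neg\varphi$ and $\lambda\not\succ\mu$ for every source $\mu$ of $\mathrm{Supp}(a)$. This relation is conflict-dependent. It is structural by the proof of Proposition 2, since removing premises introduces no source.

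If $S\in\mathrm P_\succ(\Sigma)$ and $\varphi^\lambda\in\Sigma\setminus S$, then an argument for $\neg\varphi$ built from $S_\lambda$ attacks all arguments using $\varphi^\lambda$. So $\mathrm{Arg}(S)$ is stable. Such an $S$ exists: take a preferred subtheory for a linear order containing $\succ$.

Conversely, let $\mathcal E$ be stable, and suppose that its base contains a minimal inconsistent set $C$. By acyclicity, there is $\varphi^\lambda\in C$ with $\lambda\not\succ\mu$ for every source $\mu$ of $C$. The argument $g=(C\setminus\{\varphi^\lambda\},\neg\varphi)$ attacks a member of $\mathcal E$, so $g\notin\mathcal E$. Some $e\in\mathcal E$ then attacks $g$ on one of its premises. A member of $\mathcal E$ also uses this premise, and $e$ attacks that member, which is impossible.

Thus $\mathcal E=\mathrm{Arg}(S)$ for some $S\in\mathrm{MC}(\Sigma)$. Let $\varphi^\lambda\in\Sigma\setminus S$. Either $\varphi$ is inconsistent, or $\mathcal E$ attacks the argument $(\{\varphi^\lambda\},\varphi)$. In both cases $S_\lambda\vdash\neg\varphi$. □

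Call $\mathcal R$ *decisive* if the system built from $\{p^\lambda,(\neg p)^\mu\}$ has exactly one stable extension whenever $\lambda\ne\mu$.

**Corollary 3.** *An operator is the output of a sound, structural and decisive attack relation if and only if it is $\mathrm P_>$ for a strict linear order $>$ on $\Lambda$.*

*Proof.* Let $\mathcal R$ be such a relation, and take $>$ from Theorem 2. If $\lambda>\mu$, then $\{p^\lambda\}$ is in the output for $\{p^\lambda,(\neg p)^\mu\}$, and decisiveness gives $\lambda\succ_{\mathcal R}\mu$. So $\succ_{\mathcal R}$ equals $>$, and the two bounds coincide. The converse follows from Proposition 10. □

Even without decisiveness, some source cannot be outvoted.

**Corollary 4.** *Let $\mathcal R$ be structural and sound. Every finite non-empty $\Lambda_0\subseteq\Lambda$ contains a source $\lambda$ with the following property. If all sources of $\Sigma$ lie in $\Lambda_0$, then every consistent set of formulae of $\Sigma$ labelled by $\lambda$ is contained in a member of $\mathrm{Out}_{\mathcal R}(\Sigma)$.*

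*Proof.* Take the greatest element of $\Lambda_0$ in the order of Theorem 2. Any consistent set of its formulae extends to a preferred subtheory. □

## 6. Particular Attack Relations

We return to unlabelled formulae. Our first example shows that the structural members of Vesic's class can attack conclusions as well as premises. It contrasts with rebut + direct undercut, which is outside the class (Vesic, 2013, Proposition 17).

**Proposition 11.** *The structural relation $\mathcal R_{ba}\cup\mathcal R_{dr}$ satisfies $(\mathrm{MC}\leftrightarrow\mathrm{Ext}_x)$ for $x\in\{s,ss,p\}$.*

*Proof.* The relation is conflict-dependent. By Theorem 1 and Corollary 2, it suffices to show that every preferred extension $\mathcal E$ has a consistent base.

Suppose that $C\subseteq\mathrm{Base}(\mathcal E)$ is minimal inconsistent. Choose $\varphi\in C$, put $D=C\setminus\{\varphi\}$, and let $z$ be an atom not occurring in $\Sigma$. The argument $g=(D,\bigwedge D\vee z)$ attacks a member of $\mathcal E$, so some $e\in\mathcal E$ attacks $g$. This attack is not a defeating rebut, since $\mathrm{Supp}(e)\nvdash\neg z$. Hence $\mathrm{Supp}(e)$ refutes a member of $D$, and $e$ attacks an argument of $\mathcal E$ that uses it. This is a contradiction. □

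We next examine the hypotheses of Theorem 1. Conflict-dependence cannot be dropped. Let $a$ attack $b$ exactly when $\mathrm{Supp}(a)=\emptyset\ne\mathrm{Supp}(b)$. This relation is structural, and its only extension is $\mathrm{Arg}(\emptyset)$.

It is less obvious that (S2) is needed. With (S1) alone, a relation can exploit the minimality of supports to count premises.

**Proposition 12.** *There is a sound attack relation that satisfies (S1) but not $(\mathrm{MC}\leftrightarrow\mathrm{Ext}_s)$.*

*Proof.* Call an argument $(\Psi,\delta)$ *guarded* if $\neg\psi\wedge\neg\psi'\vdash\delta$ for all distinct $\psi,\psi'\in\Psi$. Every support $\Psi$ carries a guarded argument: let $\delta$ say that the number of false members of $\Psi$ is not exactly one. Define $a\mathcal Rb$ if and only if
$$a\text{ is guarded},\qquad a\mathcal R_{ba}b,\qquad\text{and}\qquad \big(|\mathrm{Supp}(a)|\ge2\ \text{ or }\ |\mathrm{Supp}(b)|=1\big).$$
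This relation is conflict-dependent.

*(S1) holds.* Let $a'$ be a $\sigma$-instance of a guarded argument $a=(\Psi,\delta)$. If $\sigma(\psi)\equiv\sigma(\psi')$ for distinct $\psi,\psi'\in\Psi$, then $\neg\sigma(\psi)\vdash\sigma(\delta)$. The premise of $a'$ equivalent to $\sigma(\psi)$ would then be superfluous. So $a'$ has as many premises as $a$, and it is guarded. Also, an instance of an argument with one premise has one premise. Since $\mathcal R_{ba}$ satisfies (S1), so does $\mathcal R$.

*Stable extensions have consistent bases.* Let $\mathcal E$ be stable and let $C\subseteq\mathrm{Base}(\mathcal E)$ be minimal inconsistent, so that $|C|\geq2$. Arguments with the same support have the same attackers. Hence every member of $C$ is used by a guarded argument in $\mathcal E$.

If $|C|=2$, take such an argument for each of the two members. One with the larger or equal number of premises attacks the other. If $|C|\ge3$, choose $\varphi\in C$. A guarded argument with support $C\setminus\{\varphi\}$ attacks a member of $\mathcal E$, so it is attacked by some $e\in\mathcal E$. Then $e$ is guarded, has at least two premises, and refutes a member of $C$. It therefore attacks a member of $\mathcal E$. Both cases are impossible.

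*Stable extensions exist.* For every $S\in\mathrm{MC}(\Sigma)$, the set $\mathrm{Arg}(S)$ attacks all arguments outside it that have one premise. So we may assume that $\Sigma$ contains supports of size at least two. Among these, choose $\Psi$ such that none is logically strictly stronger, and extend it to $S\in\mathrm{MC}(\Sigma)$.

Let $b\in\mathrm{Arg}(\Sigma)$ have at least two premises, including some $\varphi\notin S$. Then $\Psi\nvdash\varphi$. If $\Psi\cup\{\varphi\}$ were consistent, it would contain a support with the same consequences, strictly stronger than $\Psi$. By the choice of $\Psi$, that support would be $\{\varphi\}$. But then $\mathrm{Supp}(b)$ would be strictly stronger than $\Psi$, a contradiction. So $\Psi\vdash\neg\varphi$, and a guarded argument with support $\Psi$ attacks $b$. Thus $\mathrm{Arg}(S)$ is stable.

*A maximal consistent subset is lost.* For $\Sigma=\{p\wedge q,\ p\wedge r,\ \neg p\}$, the set $\mathrm{Arg}(\{\neg p\})$ attacks no argument with support $\{p\wedge q,p\wedge r\}$, so it is not stable. □

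## 7. Discussion, Related and Future Work

Theorem 1 explains why the search among schematic attack relations has repeatedly led back to maximal consistent subsets. A conflict-dependent relation that always has stable, semi-stable or preferred extensions, all with consistent bases, can give a different result only by violating (S1) or (S2). Vesic (2013) also asked for useful instantiations that accept $(\Phi,\alpha)$ while rejecting $(\Phi,\beta)$. Theorem 1 rules these out for structural, conflict-dependent relations whose stable or semi-stable extensions always exist and satisfy closure. Theorem 2 shows what information about sources adds under stable semantics: it permits a hierarchy, but it does not permit a rule under which the other sources can always overrule a lone dissenter.

The closest earlier work is that of Vesic (2013), who proved necessary conditions for $(\mathrm{MC}\leftrightarrow\mathrm{Ext})$. His Propositions 5 and 6 derive this property from two assumptions: every maximal consistent subset yields an extension, and every extension has a consistent base. For structural, conflict-dependent relations with extensions, we derive the first assumption from the second. Vesic and van der Torre (2012) gave four conditions on attacks that together guarantee the maxi-consistent result, and built other instantiations by relaxing them. Those instantiations use inconsistency values computed from the whole knowledge base, so they lie outside the setting of one fixed relation.

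Amgoud and Besnard (2013) showed, for general Tarskian logics, that conflict-dependence, consistency and closure under sub-arguments make stable extensions correspond to some of the maximal consistent subsets, possibly not all. In the classical case, Proposition 4 shows that a structural relation omits none. Propositions 5 and 6 show that logical closure can take the place of closure under sub-arguments. Gorogiannis and Hunter (2011) and Arieli, Borg, and Straßer (2021) obtained correspondences with maximal consistent subsets or free formulae for relations that satisfy specified attack postulates or belong to specified families of rules. The latter work treats more logics than we do, whereas we do not specify the rules.

Amgoud and Vesic (2010) and Modgil and Prakken (2013) constructed argumentation systems that compute preferred subtheories. Bienvenu and Bourgaux (2020) identified Pareto-optimal repairs with stable extensions. These results start from a given priority. Theorem 2 and Corollary 3 go in the converse direction and recover the priority from the attack relation. Theorems in the style of Arrow (1951) are known for default reasoning (Doyle & Wellman, 1991), for combining preferences (Andréka, Ryan, & Schobbens, 2002) and for belief merging (Mata Díaz & Pino Pérez, 2017). They concern the aggregation of orderings or epistemic states and assume independence of irrelevant alternatives. Here the hierarchy comes from substitution and the existence of stable extensions.

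The strength of closure under substitution is familiar from logic: classical consequence has no proper non-trivial structural extension (see Makinson, 2005). That fact does not apply here, since only the attacks are structural, while the resulting inference is not. The substitution in Proposition 5, which acts only on the models of one formula, is a standard device of Boolean unification (Martin & Nipkow, 1989).

Three questions remain open. We do not know whether condition (c) of Theorem 1 suffices under preferred semantics, or whether countability can be removed from condition (d). We also do not know whether Theorem 2 has an analogue for preferred semantics when stable extensions may fail to exist.
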